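# Mean-Square Stability of Long Data-Normalized Delay-Line Filters With Non-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Al-Naffouri and Sayed obtained a stability condition and the steady-state errors of data-normalized adaptive filters for general regressor distributions, assuming independent regressors. This paper removes that assumption for long tapped delay lines. The normalization is a sum, over the taps, of a function bounded away from zero. For iid input samples with any nondegenerate sub-Gaussian law, and a normalizing function with an exponential moment, we find the exact limiting step-size for mean-square stability. It is the smaller of the value given by independence theory and a value determined by a symmetric operator that does not depend on the filter length. For bounded, persistently exciting colored inputs with geometrically fading memory, we give a criterion that is exact apart from its equality case. In the stable range we also obtain the steady-state errors. In examples, independence theory overestimates the limit by an arbitrarily large factor.**

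***Index Terms*—Adaptive filter, data nonlinearity, independence assumption, large deviations, mean-square stability, tapped delay line.**

## I. INTRODUCTION

A performance analysis of an adaptive filter should determine which step-sizes keep the filter stable and how much error remains in steady state. For filters with a scalar data normalization, Theorem 2 of Al-Naffouri and Sayed [1] answers both questions without assuming Gaussian data. It gives a step-size bound, the excess mean-square error (EMSE), and the mean-square deviation (MSD). For independent sampling, the exact stability threshold is now known as well [2].

These results require independent regressors. In a tapped delay line, successive regressors share all but one of their samples, so the requirement fails even for white input.

Several approaches avoid the independence assumption. Exact moment recursions exist for LMS [3]–[5], but their size grows rapidly with the filter length. Theorems on products of dependent random matrices establish stability for sufficiently small step-sizes [6], [7]. Dependence can also destroy all steady-state moments [8]. Long filters are studied in [9], [10], and the wave theory of [9] suggests the LMS bound $2/(MS_{\max})$, where $M$ is the length and $S_{\max}$ is the peak of the input spectrum. To our knowledge, the exact limit for long delay lines has not been determined for general input laws or normalizations.

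Our approach compares the growth of the error during an atypical stretch of input with the probability of that stretch. The influence of rare realizations on mean-square behavior was emphasized in [11]. The tilting and truncation arguments we use are classical in large-deviation theory [12].

### A. Contributions of the Work

All results concern a fixed normalized step-size and all sufficiently long filters, under the assumptions of Section I-C.

a) Section II reduces stability to an estimate on one short block of iterations. It also derives the EMSE and MSD and identifies two causes of instability (Theorem 1).

b) Section III contains the main result, Theorem 2. It gives the exact limiting step-size for iid sub-Gaussian samples, scalar or vector valued. The key step is inequality (18), which compares all error patterns with a single one, whatever the input law.

c) Section IV treats bounded colored inputs with fading memory (Theorem 3). Section V gives examples, including an autoregressive input of the kind simulated in [1].

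### B. Notation

Data are real. Regressors and input samples are row vectors, and other vectors are columns. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|w\|_\Sigma^2=w^T\Sigma w$. The positive constants $c,C$ may change from line to line. They may depend on the step-size, the normalization, and the input law, but not on time or on the window length $L$. Estimates involving $L$ are asserted for all sufficiently large $L$.

### C. Data-Normalized Filters on a Delay Line

Let $d(i)=u_iw^o+v(i)$, where
$$u_i=[\,x_i\;\;x_{i-1}\;\cdots\;x_{i-L+1}\,].$$
Each sample $x_i$ has a fixed number $D$ of entries, so there are $M=DL$ taps. Starting from a deterministic $w_0$, the filter is
$$w_{i+1}=w_i+\mu\frac{u_i^T}{g_i}\,\big(d(i)-u_iw_i\big),\qquad g_i=\sum_{k=0}^{L-1}\psi(x_{i-k}),\tag{1}$$
where $\mu>0$ and $\psi\ge\psi_0>0$.

The choice $\psi=1$ gives LMS with step-size $\mu/L$. The choice $\psi=\epsilon+\|x\|^2$ gives NLMS with regularizer $\epsilon L$, and $\psi=\epsilon+|x|^q$ gives a regularized $q$-norm normalization. With iid samples, $L=1$ is the setting of [1].

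We assume that $R=Eu_i^Tu_i\ge cI$ for all $L$, and we keep the noise assumption of [1].

**AN.** The noise is iid with mean zero and variance $\sigma_v^2$, and is independent of the input.

The input satisfies one of the following conditions.

**AW.** The $x_i$ are iid, and $E\exp\{c_0(\|x_i\|^2+\psi(x_i))\}<\infty$ for some $c_0>0$.

**AC.** The sample $x_i$ is a fixed measurable function of iid innovations $\xi_i,\xi_{i-1},\ldots$. Both $x_i$ and $\psi(x_i)$ are uniformly bounded. Any change of $\xi_{i-k},\xi_{i-k-1},\ldots$ changes them by at most $C\theta^k$, where $0<\theta<1$.

Under AW we put $\xi_i=x_i$. To *freeze* innovations means to replace them by a fixed value (zero under AW). Define
$$\bar\psi=E\psi(x_i),\qquad \sigma_x^2=E\|x_i\|^2,\qquad \mu_a=2\bar\psi/\sigma_x^2 .$$
If $\chi$ is a fixed linear combination of $\psi(x)$ and $\|x\|^2$, then
$$\Pr\Big(\Big|\sum_{j=1}^L\chi(x_j)-LE\chi\Big|>\epsilon L\Big)\le2e^{-c\epsilon^2L},\qquad 0<\epsilon\le1.\tag{2}$$
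Under AW this is Bernstein's inequality. Under AC it is the bounded-differences inequality, with all innovations up to time zero treated as one variable [13].

The weight error $\tilde w_i=w^o-w_i$ satisfies
$$\tilde w_{i+1}=\Phi_i\tilde w_i-\mu\frac{u_i^T}{g_i}v(i),\qquad \Phi_i=I-\mu\frac{u_i^Tu_i}{g_i}.$$
Put $\Psi_{n,j}=\Phi_{n-1}\cdots\Phi_j$ and $\Psi_{j,j}=I$.

We call the filter *stable* if $E\|\Psi_{n,0}\|^2$ decays exponentially in $n$. This also gives $E\tilde w_n\to0$. We call it *unstable* if $\limsup_n(E\|\Psi_{n,0}\|^2)^{1/n}>1$. In that case $E\|\tilde w_n\|^2\ge E\|\Psi_{n,0}\tilde w_0\|^2$ is unbounded for some $\tilde w_0$.

## II. WEIGHTED ERROR RELATION

### A. Two Exact Relations

The noise-free energy relation of [1] has the matrix form
$$I-\Phi_i^2=\mu q_i\frac{u_i^Tu_i}{g_i^2},\qquad q_i=2g_i-\mu\|u_i\|^2.\tag{3}$$
Thus $\|\Phi_i\|\le1$ when $q_i\ge0$. The mean $\bar q=L(2\bar\psi-\mu\sigma_x^2)$ of $q_i$ is positive exactly when $\mu<\mu_a$.

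The number $\mu_a$ is the long-filter prediction of independence theory. Indeed, for $\mu<\mu_a$, (2) and (3) give
$$I-E\Phi_i^2\ge(c/L)R-L^Ce^{-cL}I>0,$$
so independent regressors with the same marginal law would give a stable filter. For $\mu>\mu_a$, the symmetric matrix $F=E[\Phi_i\otimes\Phi_i]$ of [1] has an eigenvalue above one, since
$$\mathrm{vec}(I)^TF\,\mathrm{vec}(I)=M-1+E(1-\mu\|u_i\|^2/g_i)^2>M.$$

The second relation links successive errors. Let $\omega_i=\Psi_{i,0}\omega_0$ and $f_i=u_i\omega_i/g_i$. Then
$$\omega_i=\omega_0-\mu\sum_{j<i}u_j^Tf_j.\tag{4}$$
Multiply (4) by $\rho^iu_i$, where $0<\rho\le1$, and put $y_i=\rho^if_i$. This yields
$$(T_\rho y)_i=\rho^iu_i\omega_0,\qquad (T_\rho)_{ij}=\begin{cases}g_i,&j=i,\\ \mu\rho^{i-j}u_iu_j^T,&0\le j<i,\\0,&j>i.\end{cases}\tag{5}$$
The unweighted system is familiar from exact block implementations of LMS [14].

Set
$$N=\lceil\sqrt L\,\rceil,\qquad U=\max_{0\le n\le N}\|\Psi_{n,0}\|\ge1.$$
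Suppose that $\|u_i\|^2\le KL$ for $0\le i<N$, and that the leading $N\times N$ section of $T_\rho$ has an inverse of norm at most one. Then (5) gives $\|y\|\le\sqrt{KLN}\,\|\omega_0\|$ on this section, and (4) gives
$$U\le C_L\,\rho^{-N},\qquad C_L=1+\mu KLN.\tag{6}$$
Also, (2) and (3) show that
$$\Pr(U>1)\le e^{-cL}\qquad\text{if }\mu<\mu_a.\tag{7}$$

### B. Mean-Square Stability

Assume that $\mu<\mu_a$ and that, for some fixed $\alpha>2$,
$$E\,U^{\alpha L/N}\le e^{o(L)}.\tag{8}$$
Fix $2<p<p_1<p_2<\alpha$. Hölder's inequality and (7) give
$$E\,U^{p_2L/N}\le1+e^{o(L)}\Pr(U>1)^{1-p_2/\alpha}\le1+e^{-cL}.\tag{9}$$

Let $m=\lceil L^{2/3}\rceil$. Obtain $x_j'$ from $x_j$ by freezing $\xi_{j-m},\xi_{j-m-1},\ldots$, and use primes for quantities built from these samples. Under AW, priming changes nothing. Under AC, the matrices $\Phi_i,\Phi_i'$ are uniformly bounded and $\|\Phi_i-\Phi_i'\|\le C\theta^m$. In both cases,
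$$|U-U'|\le NC^N\theta^m\le\varepsilon_L,\qquad \varepsilon_L=e^{-cL^{2/3}}.$$

Let $U_j$ be the analogue of $U$ for the block starting at time $jN$, and put $Q=\lceil(L+m)/N\rceil+1$. The $U_j'$ in one residue class modulo $Q$ use disjoint innovations and are therefore independent. Moreover, $p_1Q\le p_2L/N$. Apply Hölder's inequality over the $Q$ classes and then (9):
$$E\prod_{j<J}U_j^{p_1}\le(1+\varepsilon_L)^{p_1J}\big(E\,U'^{\,p_1Q}\big)^{J/Q}\le(1+\varepsilon_L)^{2p_1J}(1+e^{-cL})^J\le e^{JL^{-20}}.\tag{10}$$

This small growth is outweighed by the usual contraction. Let $n_0=NL^3$. Appendix A constructs events $\mathcal G_l$ of probability at least $1/2$, independent for even $l$, on which
$$\|\Psi_{(l+1)n_0,\,ln_0}\|\le1-L^{-10}.$$
Put $V_l=1-L^{-10}$ on $\mathcal G_l$, and $V_l=1$ otherwise. Then
$$\|\Psi_{n,0}\|\le\prod_{j<\lceil n/N\rceil}U_j\prod_{l<\lfloor n/n_0\rfloor}V_l .$$
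Keeping only even $l$ shows that $E\prod_{l<k}V_l^{\,r}\le(1-L^{-10}/2)^{k/2}$ for every $r\ge1$. Hölder's inequality and (10) now give, for all $n$,
$$E\|\Psi_{n,0}\|^p\le\exp\big(nL^{-20}-cL^{-10}\lfloor n/n_0\rfloor\big)\le2e^{-nL^{-14}}.\tag{11}$$
In particular, the filter is stable.

### C. Steady-State Performance

Keep the assumptions of Section II-B. Take $\Sigma=I$ for the MSD and $\Sigma=u_n^Tu_n$ for the EMSE. With $b_j=\Psi_{n,j+1}u_j^T/g_j$, assumption AN gives
$$E\|\tilde w_n\|_\Sigma^2=E\|\Psi_{n,0}\tilde w_0\|_\Sigma^2+\mu^2\sigma_v^2s_n,\qquad s_n=\sum_{j=0}^{n-1}E\|b_j\|_\Sigma^2.$$
Every fixed moment of $q_j$, $\|u_j\|^2$, and $\operatorname{Tr}\Sigma$ is polynomially bounded in $L$. Since $p>2$, (11) and Hölder's inequality show that the first term tends to zero and that $s_n$ is bounded. By stationarity, $s_n$ increases to a limit $s_\infty$.

Telescoping (3), as is done for LMS in [8], gives
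$$I-\Psi_{n,0}\Psi_{n,0}^T=\mu\sum_{j<n}q_jb_jb_j^T.$$
Multiply by $\Sigma$ and take the expected trace. Split each term according to whether $|q_j-\bar q|\le\epsilon L$. By (2), (11), and Hölder's inequality, the exceptional events contribute at most $L^Ce^{-c\epsilon^2L}$ in total. Hence
$$|E\operatorname{Tr}\Sigma-\mu\bar q\,s_\infty|\le\mu\epsilon L\,s_\infty+L^Ce^{-c\epsilon^2L}.$$
Choosing $\epsilon=(\log L)/\sqrt L$, we obtain
$$\mathrm{EMSE}=\frac{\mu\sigma_v^2\sigma_x^2}{2\bar\psi-\mu\sigma_x^2}\Big(1+O\big(\tfrac{\log L}{\sqrt L}\big)\Big),\qquad 
\mathrm{MSD}=\frac{\mu\sigma_v^2D}{2\bar\psi-\mu\sigma_x^2}\Big(1+O\big(\tfrac{\log L}{\sqrt L}\big)\Big).\tag{12}$$

### D. Instability Caused by Typical Data

Let $\mu>\mu_a$. Choose $\delta>0$ such that $\chi=\mu\|x\|^2-(2+\delta)\psi(x)$ has mean $\bar\chi>0$.

Divide time into segments of length $L$. Call a segment typical if all partial sums of $\chi-\bar\chi$ along it, computed with earlier innovations frozen, have magnitude at most $\bar\chi L/4$. These events are independent. Freezing changes each partial sum by $O(1)$, so their common probability $P_L$ tends to one by the ergodic theorem.

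Every window is a suffix of one segment followed by a prefix of the next. If both are typical, the sum of $\chi$ over the window is at least $\bar\chi L/4-C>0$. Then $|\det\Phi_i|\ge1+\delta$. Since $\|\Psi\|\ge|\det\Psi|^{1/M}$,
$$E\|\Psi_{n,0}\|^2\ge P_L^{\,n/L+2}(1+\delta)^{2n/(DL)}.$$
The filter is therefore unstable for large $L$.

### E. Instability Caused by Rare Data

A *tilt* is a law $\nu$ for $(\xi_1,\ldots,\xi_\ell)$ that has a bounded density $\pi$ with respect to the true law. Under AW we also require that, for some $K$, we have $\|x_j\|^2+\psi(x_j)\le K$ wherever $\pi>0$. Under AC such a $K$ always exists. The *cost* of the tilt is $h=\ell^{-1}E_\nu\log\pi\ge0$.

Extend $\nu$ to all times by using independent blocks. Put $\chi_{j,0}=\psi(x_j)$ and $\chi_{j,k}=\mu x_jx_{j-k}^T$ for $k\ge1$, and define
$$\varphi_\nu(z)=\sum_{k\ge0}\varphi_kz^k,\qquad \varphi_k=\frac1\ell\sum_{j=1}^\ell E_\nu\chi_{j,k}.$$
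The coefficients are bounded by $(1+\mu)K$, and $\varphi_\nu(0)\ge\psi_0$. We show that the filter is unstable for large $L$ if
$$\varphi_\nu(z_0)=0\quad\text{for some }z_0\text{ with }|z_0|^2<e^{-h}.\tag{13}$$

*Step 1: A model operator.* Choose $\rho\in(|z_0|,e^{-h/2})$ such that $\varphi_\nu$ has no zero on $|z|=\rho$. Let $T$ be the lower triangular Toeplitz operator on $\ell^2$ with first column $(\rho^k\varphi_k)$. It acts as multiplication by $\varphi_\nu(\rho z)$ on the Hardy space. It is therefore Fredholm, with index equal to minus the number of zeros of $\varphi_\nu$ in $|z|<\rho$.

The Fredholm index is unchanged by perturbations of small norm [15]. Thus there is $\eta_0>0$ such that every operator within $\eta_0$ of $T$ has a closed range that is a proper subspace. Choose $k_0$, and then $\eta>0$, such that
$$3\eta(k_0+1)+2(1+\mu)K\sum_{k>k_0}\rho^k<\eta_0,\qquad \rho^2e^{h+2\eta}<1.\tag{14}$$

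*Step 2: An event that imitates the tilt.* For a multiple $B$ of $\ell$, let $\mathcal E$ be the following event on $B$ consecutive innovations.

1) The product of the $B/\ell$ block densities lies in $(0,e^{(h+\eta)B}]$.
2) With earlier innovations frozen, $|B^{-1}\sum_{j=1}^B\chi_{j,k}-\varphi_k|\le\eta$ for $0\le k\le k_0$.

For bounded samples, freezing changes these sums by an amount that is bounded independently of $B$. The ergodic theorem thus gives $\nu(\mathcal E)\to1$. Fix $B$ so large that freezing changes the sums by at most $\eta B$ and
$$\Pr(\mathcal E)\ge e^{-(h+\eta)B}\nu(\mathcal E)\ge e^{-(h+2\eta)B}.$$

Tile the times $j>-L$ with blocks of length $B$. Let $P^*$ be the law under which every such block is independently conditioned on $\mathcal E$. On the innovations before time $n$, the density of $P^*$ is at most $e^{(h+2\eta)(n+L+B)}$.

*Step 3: Growth under $P^*$.* Entry $(i,i-k)$ of the infinite matrix $T_\rho/L$ is $\rho^kL^{-1}\sum_{j=i-L+1}^i\chi_{j,k}$. Under $P^*$, for $k\le k_0$, this window average lies within $2\eta+CB/L\le3\eta$ of $\varphi_k$. Summing over the diagonals and using (14) gives $\|T_\rho/L-T\|<\eta_0$.

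Hence some standard basis vector $e_j$ lies outside the range of $T_\rho$. The solution of $T_\rho y=e_j$ found by forward substitution is then not square summable. By (5), started at time $j+1$, this solution is
$$y_i=-\mu\rho^{i-j}\,\frac{u_i\Psi_{i,j+1}u_j^T}{g_ig_j},\qquad i>j.$$
The samples are bounded, so $\sum_n\rho^{2n}\|\Psi_{n,j+1}\|^2=\infty$. There are countably many $j$, so this holds with positive $P^*$-probability for some fixed $j$. The density bound yields
$$\sum_n\big(\rho^2e^{h+2\eta}\big)^nE\|\Psi_{n,j+1}\|^2=\infty.$$
Instability follows from (14) and stationarity.

The conclusions of this section are collected below.

**Theorem 1 (Stability and Instability Conditions).** *Consider the filter (1) under the assumptions of Section I-C, with either AW or AC.*

*a) If $\mu<\mu_a$ and (8) holds for some $\alpha>2$, then the filter is stable for all large $L$, and (12) holds.*

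*b) If $\mu>\mu_a$, or if some tilt satisfies (13), then the filter is unstable for all large $L$.* ◇

## III. INDEPENDENT INPUT SAMPLES

We now assume AW and show that the two parts of Theorem 1 meet at a single step-size.

### A. A Quantity That Does Not Depend on the Length

For $|z|<1$, define
$$H_n(z)=\sum_{j=1}^n\psi(x_j)+\mu\sum_{1\le k<j\le n}z^{j-k}x_jx_k^T.$$
At most $k$ pairs at lag $k$ cross the start of a block. Hence every tilt satisfies
$$\big|\varphi_\nu(z)-\ell^{-1}E_\nu H_\ell(z)\big|\le\frac{\mu K}{\ell(1-|z|)^2}.\tag{15}$$
For $s\ge0$ and $0<\rho<1$, set
$$\Lambda_\mu(s,\rho)=\sup_{n\ge1}\big(E\,e^{-sH_n(-\rho)}\big)^{1/n}\in(0,\infty],\tag{16}$$
$$\mu_b=\sup\Big\{\mu>0:\ \inf_{s\ge0}\Lambda_\mu(s,\rho)\le\rho^2\ \text{ for all }0<\rho<1\Big\}.\tag{17}$$

Let $Z_{n,K}(s)$ be the expectation in (16), restricted to the event that $\|x_j\|^2+\psi(x_j)\le K$ for $1\le j\le n$. Appendix B proves three facts.

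1) *Monotonicity.* The numbers $Z_{2n,K}(s)^{1/(2n)}$ are nondecreasing in both $n$ and $K$, and their supremum is $\Lambda_\mu(s,\rho)$.

2) *Comparison.* For every $L$, every leading finite section of $T_\rho$, and every deterministic unit vector $y$,
$$E\exp(-s\,y^TT_\rho y)\le\Lambda_\mu(s,\rho)^L.\tag{18}$$

3) *Scalar bound.*
$$\Lambda_\mu(s,\rho)\le E\exp\Big\{s\Big(\frac{\mu\rho}{1+\rho}\|x\|^2-\psi(x)\Big)\Big\}.\tag{19}$$

Taking $s=c_0/(\mu\rho)$ in (19) gives $\Lambda_\mu\le E[e^{c_0\|x\|^2}]\,e^{-c_0\psi_0/(\mu\rho)}$. For small $\mu$ this is at most $\rho^2$ for every $\rho$, so $\mu_b>0$.

For scalar $x$, with $x$ and $\psi(x)$ bounded, Appendix B also shows that $\Lambda_\mu$ is the norm of the symmetric moment matrix
$$\mathcal L_{ij}=\sum_{k=0}^{\min(i,j)}\frac{\sqrt{i!\,j!}\,(-\rho)^k}{k!\,(i-k)!\,(j-k)!}\;E\Big[e^{-s\psi(x)}\big(\sqrt{s\mu\rho}\;x\big)^{i+j-2k}\Big],\qquad i,j\ge0.\tag{20}$$

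### B. Stability Below the Limit

Let $\mu<\min\{\mu_a,\mu_b\}$, and choose $\mu'>\mu$ from the set in (17). Put
$$2\delta=(\mu'/\mu-1)\psi_0,\qquad \epsilon=\delta/\bar\psi,\qquad \alpha=2+\epsilon.$$
We verify (8). Let $S=\sum_{-L<j<N}(\|x_j\|^2+\psi(x_j))$.

First, $U\le(1+\mu S/(\psi_0L))^N$. For a sufficiently large constant $K$, on the event $S>KL$ we therefore have
$$U^{\alpha L/N}\le e^{c_0S/2}\le e^{c_0S-c_0KL/2}.$$
The sum $S$ has at most $2L$ independent terms. Enlarging $K$ if needed, AW gives $E[U^{\alpha L/N};S>KL]\le1$.

Now suppose that $S\le KL$. The $N\times N$ section of $T_\rho$ has norm at most $\tau=(1+\mu)KLN$. Fix a $1/(2\tau)$-net of the unit sphere in $\mathbb R^N$ with at most $(1+4\tau)^N=e^{o(L)}$ points.

If $U>C_L\rho^{-N}$, then (6) implies that $y^TT_\rho y<1$ for some unit vector $y$. Hence $y^TT_\rho y<2$ for some net point. Let $\hat T_\rho$ be the matrix (5) with step-size $\mu'$. At this net point,
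$$y^T\hat T_\rho y=\frac{\mu'}{\mu}\,y^TT_\rho y-\Big(\frac{\mu'}\mu-1\Big)\sum_ig_iy_i^2\le\frac{2\mu'}\mu-2\delta L\le-\delta L.$$

By (18), for a fixed net point this has probability at most $(e^{-s\delta}\Lambda_{\mu'}(s,\rho))^L$. The term $n=1$ in (16) and Jensen's inequality give $\Lambda_{\mu'}\ge e^{-s\bar\psi}$, so $e^{-s\delta}\le\Lambda_{\mu'}^{\,\epsilon}$. Take the infimum over $s$ and sum over the net. Uniformly in $0<\rho<1$,
$$\Pr\big(U>C_L\rho^{-N},\ S\le KL\big)\le e^{o(L)}\rho^{(2+2\epsilon)L}.\tag{21}$$

Put $Y=(U/C_L)^{L/N}$. Then (21) says that $\Pr(Y>t,\ S\le KL)\le e^{o(L)}t^{-2-2\epsilon}$ for all $t>1$. Integrating gives $E[Y^\alpha;S\le KL]\le e^{o(L)}$. Since $C_L^{L/N}=e^{o(L)}$, condition (8) follows.

### C. Instability Above the Limit

Let $\mu>\mu'>\mu_b$. By (17), there is $\rho\in(0,1)$ with
$$\lambda:=\inf_{s\ge0}\Lambda_{\mu'}(s,\rho)>\rho^2.$$
Now put $2\delta=(\mu/\mu'-1)\psi_0$. The value of $H_n$ at step-size $\mu$ is at most $\mu/\mu'$ times its value at $\mu'$, minus $2\delta n$. Therefore $\Lambda_\mu(s,\rho)\ge\lambda e^{2\delta s}$.

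For large integers $K$, let $\ell=2K^2$ and
$$G_K(s)=\ell^{-1}\log Z_{\ell,K}(s)-\delta s.$$
These smooth functions increase with $K$, by the monotonicity property. Their limit is at least $\log\lambda+\delta s$.

Choose $s_1$ with $\log\lambda+\delta s_1>0$. The compact sets $\{s\in[0,s_1]:G_K(s)\le2\log\rho\}$ decrease and have empty intersection. Thus, for large $K$,
$$G_K>2\log\rho\ \text{ on }[0,s_1],\qquad G_K(s_1)>0\ge G_K(0).$$
A minimizer $s_*$ of $G_K$ on this interval is smaller than $s_1$. It therefore satisfies $G_K'(s_*)\ge0$ and $s_*G_K'(s_*)=0$.

Let $\nu$ have density proportional to $e^{-s_*H_\ell(-\rho)}$ on the event defining $Z_{\ell,K}$, and zero elsewhere. Differentiating $G_K$ gives
$$\ell^{-1}E_\nu H_\ell(-\rho)=-\delta-G_K'(s_*)\le-\delta,\qquad h=s_*G_K'(s_*)-G_K(s_*)<-2\log\rho.$$
Since $K/\ell\to0$, (15) gives $\varphi_\nu(-\rho)<0$ for large $K$. Also $\varphi_\nu(0)>0$. Hence $\varphi_\nu$ has a zero in $(-\rho,0)$, and this zero satisfies (13).

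Together with Theorem 1, the last two subsections prove the main result.

**Theorem 2 (Exact Limit for Independent Samples).** *Consider the delay-line filter (1) with $\psi\ge\psi_0>0$. Assume AN and AW, and let $x_i$ have a nonsingular covariance matrix. With $\mu_b$ given by (17), define*
$$\mu^\circ=\min\Big\{\frac{2E\psi(x)}{E\|x\|^2},\ \mu_b\Big\}>0.$$

*a) If $0<\mu<\mu^\circ$, then for all large $L$ the filter is stable in the mean and in the mean square. Its EMSE and MSD are given by (12).*

*b) If $\mu>\mu^\circ$, then the filter is mean-square unstable for all large $L$.* ◇

## IV. COLORED INPUTS

We now assume AC. Inequality (18) is no longer available, so we must consider every complex $z$ in the unit disc.

For complex $s$, let
$$\Theta_n=\log E\exp\{-\operatorname{Re}(sH_n(z))\}.$$
Split $H_{n+n'}$ at time $n$. Dropping the cross terms, and freezing the earlier innovations in the second part, changes it by at most a constant $C_z$. The two parts are then independent. After enlarging $C_z$, it follows that $|\Theta_{n+n'}-\Theta_n-\Theta_{n'}|\le C_z|s|$.

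By subadditivity and superadditivity, $\Gamma(s,z)=\lim_ne^{\Theta_n/n}$ exists, and
$$|\Theta_n-n\log\Gamma(s,z)|\le C_z|s|.\tag{22}$$
Define
$$\gamma_\mu(z)=\inf_{s\in\mathbb C}\Gamma(s,z).\tag{23}$$

### A. Stability

Suppose that $\mu<\mu_a$ and that $\gamma_\mu(z)<|z|^2$ for all $0<|z|<1$. Let $\hat\varphi(z)$ be $H_L(z)/L$, computed from the samples in $u_0$.

The coefficients of $\hat\varphi$ are uniformly bounded, and $\hat\varphi(0)\ge\psi_0$. Hence $|\hat\varphi|\ge\psi_0/2$ on a fixed disc $|z|\le\rho_0<1$. By (7), we can also fix $\rho_1\in(\rho_0,1)$ with $\Pr(U>1)\le\rho_1^{4L}$.

For each $z$ in the annulus $\rho_0\le|z|\le\rho_1$, choose $s$ with $\Gamma(s,z)<|z|^2$. Markov's inequality and (22) give
$$\Pr(|\hat\varphi(z)|\le2\eta)\le e^{C_z|s|}\big(e^{2\eta|s|}\Gamma(s,z)\big)^L.$$
Choose $\eta\in(0,\psi_0/2]$, $\epsilon\in(0,1]$, and a small disc about $z$ such that, for all $z'$ in that disc,
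$$e^{2\eta|s|}\Gamma(s,z)\le|z'|^{2+2\epsilon},\qquad|\hat\varphi(z')-\hat\varphi(z)|\le\eta.$$
The bounded coefficients allow the second inequality to hold for all realizations and all $L$. Cover the annulus by finitely many such discs, and take the smallest $\eta$ and $\epsilon$. A union bound over the discs that meet $\{|z|\le\rho\}$ yields
$$\Pr\Big(\min_{|z|\le\rho}|\hat\varphi(z)|<\eta\Big)\le C\rho^{(2+2\epsilon)L},\qquad0<\rho\le\rho_1.\tag{24}$$

Outside this event, the $N\times N$ lower triangular Toeplitz matrix of $\hat\varphi(\rho z)$ has an inverse of norm at most $1/\eta$. Indeed, that inverse is the Toeplitz matrix of $1/\hat\varphi(\rho z)$.

Each window sum in the $N\times N$ section of $T_\rho$ differs from the corresponding sum in $L\hat\varphi$ by at most $2N$ terms. So this section of $T_\rho/L$ lies within $CN/(L(1-\rho_1))=o(1)$ of the Toeplitz matrix. Consequently $\|T_\rho^{-1}\|\le2/(\eta L)\le1$ on the section, and (6) applies.

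Under AC, we can choose $K$ so that $S\le KL$ always. Then (24) proves (21) for $\rho\le\rho_1$. For $\rho>\rho_1$, (21) follows from $\Pr(U>1)\le\rho^{4L}$. As before, (21) implies (8).

### B. Instability

Suppose that $\gamma:=\gamma_\mu(z)>|z|^2$ for some $0<|z|<1$. Let $\bar H_\ell$ be $H_\ell(z)$ with the innovations up to time zero frozen, and put
$$G(s)=\ell^{-1}\log E\exp\{-\operatorname{Re}(s\bar H_\ell)\}.$$
By (22), $G(s)\ge\log\gamma-C|s|/\ell$.

With $\delta=2C/\ell$, the function $G(s)+\delta|s|$ therefore has a minimizer $s_*\in\mathbb C=\mathbb R^2$, and its minimum is at least $\log\gamma$. The optimality conditions give
$$|\nabla G(s_*)|\le\delta,\qquad s_*\cdot\nabla G(s_*)=-\delta|s_*|.$$

Take the tilt with density proportional to $\exp\{-\operatorname{Re}(s_*\bar H_\ell)\}$. It satisfies
$$\ell^{-1}|E_\nu\bar H_\ell|\le\delta,\qquad h=s_*\cdot\nabla G(s_*)-G(s_*)\le-\log\gamma.$$
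By (15), $|\varphi_\nu(z)|\le C/\ell$.

Let $\ell\to\infty$. The functions $\varphi_\nu$ have uniformly bounded coefficients, so a subsequence converges locally uniformly in the unit disc. The limit vanishes at $z$ and is at least $\psi_0$ at the origin. By Hurwitz's theorem, functions in this subsequence have zeros tending to $z$. Since $|z|^2<\gamma\le e^{-h}$, one of these tilts satisfies (13).

Theorem 1 now gives the following statement.

**Theorem 3 (Colored Inputs).** *Consider the filter (1) with $\psi\ge\psi_0>0$. Assume AN, AC, and $R\ge cI$ for all $L$. Define $\gamma_\mu$ by (23).*

*a) If $\mu<\mu_a$ and $\gamma_\mu(z)<|z|^2$ for every $0<|z|<1$, then the filter is stable for all large $L$, and (12) holds.*

*b) If $\mu>\mu_a$, or if $\gamma_\mu(z)>|z|^2$ for some $0<|z|<1$, then the filter is unstable for all large $L$.* ◇

## V. EXAMPLES

*Constant ratio.* Assume AW with $\|x\|^2=t\,\psi(x)$ for a constant $t$, as for LMS with input $\pm1$. Then (19) gives $\mu_b\ge2/t=\mu_a$. Independence theory gives the correct limit.

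*Discrete inputs.* Assume AW, and let $x_*\ne0$ have probability $P_*>0$. The point mass at $x_*$ is a tilt with $e^{-h}=P_*$ and
$$\varphi_\nu(z)=\psi(x_*)+\mu\|x_*\|^2\frac z{1-z}.$$
Condition (13) gives
$$\mu^\circ\le\big(1+P_*^{-1/2}\big)\frac{\psi(x_*)}{\|x_*\|^2}.$$
For LMS with equiprobable symbols $\pm1,\pm3$, this yields $\mu^\circ\le1/3$, whereas $\mu_a=2/5$. Thus the second term in Theorem 2 cannot be dropped.

*Correlated uniform input.* Take $\psi=1$ and $x_i=ax_{i-1}+\xi_i$, where $0\le a<1$ and $\xi_i$ is uniform on $[-1,1]$. Then $\mu_a=6(1-a^2)$.

Tilt $\xi_i$ to be uniform on $[1/2,1]$, so that $e^{-h}=1/4$. Under the tilt, the input has mean $\bar x=3/(4(1-a))$, and its autocovariance is a positive multiple of $a^k$. Hence $\varphi_\nu(-1/2)\le1-\mu\bar x^2/3$. By (13), long filters are unstable whenever
$$\mu>\tfrac{16}{3}(1-a)^2.$$
Independence theory thus overestimates the stable range by a factor of at least $\frac98\cdot\frac{1+a}{1-a}$. This factor exceeds 21 at $a=0.9$ and is unbounded as $a\to1$.

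In our scaling, the bound suggested by [9] is $2/S_{\max}=6(1-a)^2$. It is therefore also too large to guarantee mean-square stability.

## VI. CONCLUDING REMARKS

In a long delay line, mean-square stability requires two conditions. Typical regressors must dissipate energy, which is all that independence theory asks of a long filter. In addition, atypical stretches of input must be improbable enough to offset the growth they cause. Theorems 2 and 3 quantify the second condition. Since it concerns rare events, a finite simulation need not reveal its failure.

The results are asymptotic in the filter length, and we have not estimated how long the filter must be. The equality cases remain undecided. For colored inputs, we have not shown that the stable step-sizes form an interval. Unbounded colored inputs, normalizing functions that approach zero, and matrix nonlinearities are not covered.

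## APPENDIX A
## CONTRACTION OVER A TYPICAL INTERVAL

We use a quantitative form of the usual persistent-excitation argument.

The entries of $u_i^Tu_i$ have bounded variances. Their autocovariances at lags $k\ge L$ vanish under AW and are $O(\theta^{k-L})$ under AC. Summing over the $M^2$ entries gives
$$E\Big\|n_0^{-1}\sum_{i<n_0}u_i^Tu_i-R\Big\|^2\le CL^3/n_0\to0.$$
Together with (2), this shows that, with probability tending to one,
$$\sum_{i<n_0}u_i^Tu_i\ge I,\qquad q_i\ge\bar q/2,\qquad g_i+\|u_i\|^2\le CL\quad(0\le i<n_0).\tag{25}$$

On this event, (3) gives $\|\omega_0\|^2-\|\omega_{n_0}\|^2\ge c\|f\|^2$, where $f=(f_i)_{i<n_0}$. Relation (5) with $\rho=1$ gives
$$\|\omega_0\|^2\le\sum_{i<n_0}(u_i\omega_0)^2=\|T_1f\|^2\le C(n_0L)^2\|f\|^2\le CL^9\|f\|^2.$$
Hence $\|\Psi_{n_0,0}\|\le1-3L^{-10}$.

Let $\mathcal G_0$ be the event that $\|\Phi_i'\|\le1$ for all $0\le i<n_0$ and $\|\Psi'_{n_0,0}\|\le1-2L^{-10}$. Whenever the first condition holds,
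$$\|\Psi_{n_0,0}-\Psi'_{n_0,0}\|\le(1+C\theta^m)^{n_0}-1\le L^{-10}.$$
Since (25) implies $q_i'\ge0$, it implies $\mathcal G_0$. In turn, $\mathcal G_0$ implies $\|\Psi_{n_0,0}\|\le1-L^{-10}$.

Define $\mathcal G_l$ by shifting time by $ln_0$. Because $n_0\ge L+m$, the events with even $l$ use disjoint innovations.

## APPENDIX B
## PROPERTIES OF $\Lambda_\mu$

The sum $H_n(-\rho)$ is the energy of a spin chain with exponentially decaying interactions. Transfer operators for such chains go back to Kac [16], and a Fock-space treatment appears in [17]. Bounding an expectation by a product of norms of symmetric transfer operators is also a known device for Markov chains [18]. Here we apply it in a space with one mode for each tap.

*The operators.* For $y\in\mathbb R^k$, define the square-summable sequence
$$\varepsilon(y)=\big(y^\beta/\sqrt{\beta!}\big)_{\beta\in\mathbb N^k},$$
indexed by multi-indices. These vectors have dense span, and $\langle\varepsilon(y),\varepsilon(y')\rangle=e^{y\cdot y'}$.

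The map $J\varepsilon(y)=\varepsilon(-\rho y)$ is diagonal and has norm one. The map
$$S_r\varepsilon(y)=e^{-r\cdot y-\|r\|^2/2}\,\varepsilon(y+r)$$
preserves inner products and has inverse $S_{-r}$, so it is unitary. For $b\in\mathbb R^k$, put
$$W(b)=e^{\|b\|^2/(1+\rho)}S_rJS_{-r},\qquad r=b/(1+\rho).$$
This operator is self-adjoint, with norm $e^{\|b\|^2/(1+\rho)}$. Direct substitution gives $W(b)\varepsilon(y)=e^{b\cdot y}\varepsilon(b-\rho y)$. By iteration,
$$\langle\varepsilon(0),W(b_n)\cdots W(b_1)\varepsilon(0)\rangle=\exp\Big\{\sum_{k<j}(-\rho)^{j-k-1}b_j\cdot b_k\Big\}.\tag{26}$$

*Monotonicity and the scalar bound.* Let $1_K$ be the indicator of $\|x\|^2+\psi(x)\le K$. Define the bounded self-adjoint operator
$$\mathcal L_K(s)=E\big[1_K\,e^{-s\psi(x)}\,W(\sqrt{s\mu\rho}\;x)\big].$$
Independence and (26) give $Z_{n,K}(s)=\langle\varepsilon(0),\mathcal L_K^n\varepsilon(0)\rangle$. These are the moments of a spectral probability measure. Hence $Z_{2n,K}^{1/(2n)}$ increases with $n$ to a limit $\Lambda_K\le\|\mathcal L_K\|$. Monotonicity in $K$ is immediate from the definition of $Z_{n,K}$.

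Replace both copies of $\varepsilon(0)$ in (26) by $\varepsilon(y)$. For bounded $b_j$, this changes the exponent by an amount bounded independently of $n$, because $\rho<1$. Therefore
$$\langle\varepsilon(y),\mathcal L_K^{2n}\varepsilon(y)\rangle\le C_y\,Z_{2n,K}\le C_y\,\Lambda_K^{2n}.$$
The spectral measure of every $\varepsilon(y)$ is thus supported in $[-\Lambda_K,\Lambda_K]$. Since these vectors have dense span, $\|\mathcal L_K\|=\Lambda_K$.

Also $Z_{n,K}\le\|\mathcal L_K\|^n$ for every $n$. Exchanging the suprema over $n$ and $K$ gives
$$\Lambda_\mu(s,\rho)=\sup_K\|\mathcal L_K(s)\|.\tag{27}$$
This proves the monotonicity property. The formula for $\|W(b)\|$ then gives (19). Formula (20) follows by expanding $\langle\varepsilon(y'),W(b)\varepsilon(y)\rangle=e^{by+by'-\rho yy'}$ in powers of $y$ and $y'$.

*Comparison.* Extend the unit vector $y$ in (18) by zeros, and put
$$a_j=(-1)^j(y_j,y_{j+1},\ldots,y_{j+L-1})\in\mathbb R^L.$$
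Then $\|a_j\|\le1$ and $\sum_j\|a_j\|^2=L$. The shift structure of the regressors gives
$$y^TT_\rho y=\sum_j\|a_j\|^2\psi(x_j)+\mu\sum_{k<j}(-\rho)^{j-k}(a_j\cdot a_k)\,x_jx_k^T.\tag{28}$$
Carry out the preceding construction over $\mathbb R^L\otimes\mathbb R^D$, and set
$$\mathcal M_j=E\big[1_K\,e^{-s\|a_j\|^2\psi(x)}\,W(\sqrt{s\mu\rho}\;a_j\otimes x)\big].$$

If $a_j\neq0$, split this space into $a_j\otimes\mathbb R^D$ and its orthogonal complement. For this splitting, the map $\varepsilon(y'+y'')\mapsto\varepsilon(y')\otimes\varepsilon(y'')$ is unitary. It carries $\mathcal M_j$ to $\mathcal L_K(s\|a_j\|^2)\otimes J$. By (27), and by Jensen's inequality in (16),
$$\|\mathcal M_j\|\le\Lambda_\mu(s\|a_j\|^2,\rho)\le\Lambda_\mu(s,\rho)^{\|a_j\|^2}.$$
If $a_j=0$, then $\|\mathcal M_j\|\le1$.

By (26), (28), and independence, the expectation in (18), restricted by the indicators $1_K$, equals $\langle\varepsilon(0),\prod_j\mathcal M_j\,\varepsilon(0)\rangle$, with the factors in time order. It is therefore at most $\Lambda_\mu(s,\rho)^L$. Letting $K\to\infty$ proves (18).
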